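# One Prior for All Analytic Conditional Moment Equality Models: Efficient Bayesian Inference at Arbitrarily Low Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walker (2024) analyzes conditional moment equalities by placing an unrestricted prior on the conditional density and reporting the posterior of a minimum distance estimand. His efficiency theorem needs nuisance functions to be learned faster than $n^{-1/4}$, which requires smoothness that grows with the dimension. We construct one proper prior that removes this requirement. It does not depend on the data, the sample size, or the moment function. Its uncorrected posterior satisfies a Bernstein–von Mises theorem at the Chamberlain (1987) bound in every regular, correctly specified model with a real analytic moment function. The conditional density may have arbitrarily small positive smoothness, in any dimension. Supports are compact and a bound on the log density is known. Conversely, no prior gives root-$n$ inference for all models if the moment functions may have fewer than $d_z/2$ derivatives in the $d_z$ conditioning variables.

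## 1. Introduction

### 1.1. Overview

A conditional moment equality model defines a parameter $\gamma_0$ as the solution of $E[g(W,Z,\gamma)\mid Z]=0$. Walker (2024) proposed learning the conditional density of $W$ given $Z$ by Bayes' rule, and mapping each posterior draw to the value of $\gamma$ that best fits the moments. The prior does not involve $g$, so a single posterior serves every model that a researcher might consider.

His Bernstein–von Mises theorem (BvM) has two main conditions. The conditional moments, their Jacobian and their covariance must be learned at rate $o(n^{-1/4})$, and the prior must be nearly invariant along the efficient influence function. For Matérn priors he verifies these when the density has more than $(d_w+d_z)/2$ derivatives, among other restrictions. A better prior cannot rescue the rate condition below $d_z/2$ derivatives, because no procedure then learns a first stage that quickly.

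Frequentist estimators built around a given $g$ need no such rate (Robinson, 1987; Newey, 1990, 1993). We ask whether a Bayesian who chooses the prior before seeing either the data or the model can also do without it.

The main result, Theorem 2, says that this is possible. One fixed prior gives the efficient BvM for Walker's estimand in all regular models with analytic $g$, provided that the conditional density has some positive order of smoothness. For instance, Hölder exponent $0.01$ suffices with one hundred continuous instruments. The exponent need not be known.

The second result, Theorem 1, is the general principle behind the first. It gives a BvM for the first-order term of a functional with its influence function evaluated at the *posterior draw*. Existing arguments typically evaluate it at the truth and pay for the difference with an $n^{-1/4}$ rate. The theorem also yields doubly robust inference on treatment effects from the same posterior.

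The third result, Theorem 3, shows that smoothness cannot be dropped from both the density and the moment function. Together, the results move the smoothness requirement from the unknown distribution to the known function $g$, where it can be checked.

The contribution is theoretical. We do not provide an efficient algorithm for sampling from the posterior.

### 1.2. Literature

The closest work is Walker (2024), whose framework and estimand we keep. Tamer and Walker (2026) extend that framework to partial identification. Chamberlain and Imbens (2003) and Li, Kankanala and Ročková (2026) give nonparametric Bayesian treatments of unconditional moments, and the latter list conditional moments as future work. Norets (2015) obtains efficiency in heteroskedastic linear regression. Chib, Shin and Simoni (2022) and Kankanala (2025) prove BvMs for conditional moments after replacing the likelihood with a criterion constructed from $g$.

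A second literature concerns semiparametric BvMs in general (Bickel and Kleijn, 2012; Castillo and Rousseau, 2015). Ray and van der Vaart (2020), Breunig, Liu and Yu (2025), and Yiu et al. (2025) weaken smoothness conditions by adjusting the prior or posterior for a particular functional. Our final step is an integration by parts along a vector field, the proof technique developed by Rosa (2026). The new work lies in constructing a prior for which its error terms vanish for all models at once.

A third literature asks whether one estimate can be plugged into many functionals. Bickel and Ritov (2003) and Ritov et al. (2014) show limits to this, and Theorem 3 is in their spirit. On the positive side are the kernel debiasing of Cho et al. (2024), which builds on van der Laan and Rubin (2006), and multicalibration (Trevisan, Tulsiani and Vadhan, 2009; Hébert-Johnson et al., 2018). From these we take the idea of repeatedly updating a fit by functions of the fit itself.

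The construction borrows two further ideas. Weighting by description length follows Barron and Cover (1991). Breaking ties with random weights goes back to Mulmuley, Vazirani and Vazirani (1987), and the bound for exponential shifts that we use appears in Miller et al. (2015).

### 1.3. Outline

Section 2 describes the estimand and the prior. Section 3 states the BvMs, Section 4 states the converse, and Section 5 concludes. All proofs are in the Appendix.

## 2. Bayesian Inference Framework

### 2.1. The Minimum Distance Estimand

Let $\mathcal W=[0,1]^{d_w}$, $\mathcal Z=[0,1]^{d_z}$ and $d=d_w+d_z$. Densities on $\mathcal W$ are taken relative to a known probability measure $\nu$, so outcomes may be continuous, discrete or mixed. For a conditional density $p$, write $p_z=p(\cdot\mid z)$. We condition on the design $\{z_i\}_{i\ge1}$, and $\Pi(\cdot\mid W^{(n)})$ is the posterior under the likelihood $\prod_{i\le n}p(W_i\mid z_i)$. Put $\|h\|_n^2=n^{-1}\sum_i|h(z_i)|^2$.

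Given a moment function $g$ and a parameter set $\Gamma$, define
$$m_p(z,\gamma)=\int g(w,z,\gamma)p_z(w)\,d\nu,\qquad \Sigma_p(z,\gamma)=\int (gg')(w,z,\gamma)p_z(w)\,d\nu .$$
Let $M_p=\partial m_p/\partial\gamma'$. A subscript $0$ means evaluation at the true density $p_0$. Walker's criterion is
$$Q_n(\gamma,\tilde\gamma,p)=\frac1n\sum_{i=1}^n m_p(z_i,\gamma)'\Sigma_p^{-1}(z_i,\tilde\gamma)m_p(z_i,\gamma).$$
He iterates the map $\tilde\gamma\mapsto\arg\min_\gamma Q_n(\gamma,\tilde\gamma,p)$ to its limit.

We let $\gamma_n=\gamma_n(p)$ be any measurable choice of a minimizer of $Q_n(\cdot,\tilde\gamma,p)$, where $\tilde\gamma$ itself minimizes $Q_n(\cdot,\bar\gamma,p)$ for some $\bar\gamma\in\Gamma$. This covers every iterate from the second onward, and the limit whenever it exists.

**Example 1.** In linear IV, $W=(Y,D')'$, $X$ is a subvector of $Z$, and $g=Y-\gamma_1-\gamma_2'D-\gamma_3'X$. The moment function is a polynomial, while the first stage and the conditional variance can be very irregular.

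### 2.2. A Prior Closed under Recalibration

The prior draws a finite recipe that builds a conditional density from histograms, by averaging and recalibrating them. It then applies one more random recalibration.

**Recalibration.** Fix $B>0$. Let $\mathcal C_B$ be the set of Borel $\nu$-densities $f$ with $|\log f|\le B$, and let $\mathcal X_B=\mathcal W\times\mathcal Z\times\mathcal C_B$. For a function $F(w,z,f)$, define
$$(\mathcal IF)(w,z,f)=\int F(v,z,f)f(v)\,\nu(dv).$$
For a positive function $f$ on $\mathcal W$ with bounded logarithm, let
$$\mathsf Pf=\min\{e^B,\max\{e^{-B},cf\}\},$$
where $c>0$ is the least constant that makes this a density. If $\|F\|_\infty\le1/4$ on $\mathcal X_B$, the recalibration of a conditional density $q$ by $F$ is
$$\mathsf U(q,F)(w\mid z)=f(w)\,(1+F-\mathcal IF)(w,z,f),\qquad f=\mathsf Pq_z .$$
This is a conditional density whose sections lie in $\mathcal C_{B+1}$.

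**A dictionary.** Let $\mathcal P_r$ be the space of functions on $\mathcal X_B$ spanned by
$$w^az^{a'}\prod_{j=1}^k\int v^{a_j}f(v)\,\nu(dv),\qquad k\ge0,\quad |a|+|a'|+\sum_j|a_j|\le r,$$
where the exponents are multi-indices. Then $\mathcal P_r\mathcal P_{r'}\subseteq\mathcal P_{r+r'}$ and $\mathcal I\mathcal P_r\subseteq\mathcal P_r$.

Give $\mathcal P_r$ the supremum norm and let $N_r$ be its dimension. By Auerbach's lemma it has a basis $\phi_{r1},\dots,\phi_{rN_r}$ of unit vectors whose coordinate functionals $\lambda_{rl}$ have norm one. Fix $\theta\in(d_w/(d_w+1),1)$. For an array $b=(b_{rl})$ with entries in $[-1,1]$, put
$$G_b=\sum_{r\ge1}\sigma_r\sum_{l\le N_r}b_{rl}\phi_{rl},\qquad \sigma_r=\frac{e^{-r^\theta}}{8r^2N_r}.$$
Then $\|G_b\|_\infty\le1/4$.

**Words.** Let $[x]_j$ round each coordinate of $x$ toward zero to a multiple of $2^{-j}$. There are three types of letters.

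1. A *histogram letter* of order $j\ge1$ is a function $H$ of $[(w,z)]_j$ with values in $2^{-j}\mathbb Z\cap[-B,B]$.
2. An *update letter* of order $j\ge1$ is an array $(b_{rl})_{r^\theta\le j}$ with entries in $2^{-j}\mathbb Z\cap[-1,1]$. It represents the function $F(w,z,f)=\sum_{r^\theta\le j}\sigma_r\sum_l b_{rl}\phi_{rl}([w]_j,[z]_j,f)$.
3. The *averaging letter* is the symbol $*$.

A letter of order $j$ has length $\lceil\log N\rceil+j+1$, where $N$ is the number of letters of that type and order. The letter $*$ has length $2$. The length $|v|$ of a string $v$ is the sum of the lengths of its letters. The sum of $e^{-|v|}$ over single letters is less than $2/3$, so
$$\sum_{\text{nonempty strings }v}e^{-|v|}\le2. \tag{1}$$

*Words* $\omega$ and their conditional densities $q_\omega$ are defined recursively. A histogram letter $H$ is a word. If $\omega,\omega'$ are words and $F$ is an update letter, then $\omega F$ and $\omega\omega'*$ are words. Their densities are
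$$q_H(\cdot\mid z)=\mathsf Pe^{H(\cdot,z)},\qquad q_{\omega F}=\mathsf U(q_\omega,F),\qquad q_{\omega\omega'*}=\tfrac12(q_\omega+q_{\omega'}).$$
This is postfix notation, so each word has a unique reading. By induction, $q_\omega$ has sections in $\mathcal C_{B+1}$ and depends on $(w,z)$ only through $[(w,z)]_{|\omega|}$.

**Weights.** Attach an independent standard exponential variable $\xi_v$ to each nonempty string. Define
$$\operatorname{pen}(\omega)=5|\omega|^2-\sum_{v\preceq\omega}|v|\,\xi_v,$$
where $v$ runs over the nonempty prefixes of $\omega$, including $\omega$ itself.

**Proposition 1.** *For almost every realization of $(\xi_v)$ there are constants $C_0$ and $n_0$ such that:*

1. *$|\omega|^2-C_0\le\operatorname{pen}(\omega)\le5|\omega|^2$ for all words $\omega$.*
2. *For all $n\ge n_0$, $k\le\sqrt n$, $t\ge0$, and all probability measures $P$ on $[0,1]^d$, at most $n^6e^{t/k}$ words of length $k$ have a score $n\int\log q_\omega\,dP-\operatorname{pen}(\omega)$ within $t$ of the largest score among words of length $k$.*

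We fix one such realization for the rest of the paper. The $\xi_v$ are constants from now on, and are not updated with the data.

**Definition 1.** Draw a word $\omega$ with probability proportional to $e^{-\operatorname{pen}(\omega)}$. Independently, draw i.i.d. coefficients $b_{rl}$ from the density on $(-1,1)$ proportional to $e^{-\beta(x)}$, where $\beta(x)=\exp\{1/(1-x^2)\}$. The prior $\Pi$ is the law of
$$p_{\omega,b}=\mathsf U(q_\omega,G_b).$$

## 3. Semiparametric Bernstein–von Mises Theorem

### 3.1. Assumptions about the Data-Generating Process and the Model

**Assumption 1.**

1. The pairs $(W_i,Z_i)$ are i.i.d. The law $P_{0,Z}$ of $Z$ is any probability measure on $\mathcal Z$.
2. $p_{0,z}\in\mathcal C_B$ for all $z$.
3. There are $s>0$ and $C<\infty$ such that, for each $j\geq 1$, some function $H_j$ of $[(w,z)]_j$ satisfies $\iint(\log p_0-H_j)^2\,d\nu\,dP_{0,Z}\le C2^{-2js}$.

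Part 3 holds if $p_0$ is Hölder continuous of any positive order. It also permits jumps across finitely many Lipschitz hypersurfaces when $\nu\otimes P_{0,Z}$ has a bounded Lebesgue density. Compact supports and a known bound on the log density are also used in Walker's analysis of Gaussian process priors.

Throughout, *analytic* means real analytic on a neighborhood of $[0,1]^d$.

**Assumption 2.**

1. $\Gamma\subset\mathbb R^{d_\gamma}$ is compact, and $\gamma_0\in\operatorname{int}\Gamma$ is the only $\gamma$ with $m_0(Z,\gamma)=0$ almost surely.
2. $g$ is continuous. Near $\gamma_0$ it is twice differentiable in $\gamma$, with jointly continuous derivatives.
3. The eigenvalues of $\Sigma_0$ are bounded away from zero on $\mathcal Z\times\Gamma$, and $E[M_0(Z,\gamma_0)'M_0(Z,\gamma_0)]$ is positive definite.
4. $g(\cdot,\cdot,\gamma_0)$ and $\partial_\gamma g(\cdot,\cdot,\gamma_0)$ are analytic.

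Parts 1–3 are standard. Part 4 is stronger than Walker's requirement on $g$, but it concerns only a known function. It holds for linear IV, exponential mean models, and Euler equations with power utility and consumption growth bounded away from zero. It places no restriction on the optimal instruments.

### 3.2. Main Results

Call a function on $\mathcal X_{B+1}$ *admissible* if it can be obtained from analytic functions of $(w,z)$ by finitely many of the following operations: sums, products, the operator $\mathcal I$, and reciprocals of functions bounded away from zero. An admissible function can thus depend on conditional means, variances and regression coefficients computed under $f$.

For a vector $u$ of admissible functions, define
$$\mathbb G_n(p)=\frac1{\sqrt n}\sum_{i=1}^n\Big\{u(W_i,z_i,p_{z_i})-\int u(w,z_i,p_{z_i})\,p_{0,z_i}(w)\,d\nu\Big\},$$
$$T_n(p)=\frac1{\sqrt n}\sum_{i=1}^n\int u(w,z_i,p_{z_i})\,(p_{z_i}-p_{0,z_i})(w)\,d\nu-\mathbb G_n(p_0).$$
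Let $\Omega=E[\operatorname{Var}(u(W,Z,p_{0,Z})\mid Z)]$ and $\eta(p)^2=n^{-1}\sum_i\|p_{z_i}-p_{0,z_i}\|_{L^1(\nu)}^2$. Write $d_{BL}$ for the bounded Lipschitz metric. Convergence in probability is conditional on the design.

**Theorem 1.** *Let $\Pi$ be the prior of Definition 1, let Assumption 1 hold, and let $u$ be a finite vector of admissible functions. There is $\kappa>0$ such that, for almost every design, $\Pi(\eta(p)>n^{-\kappa}\mid W^{(n)})\to0$ and*
$$d_{BL}\big(\Pi(T_n\in\cdot\mid W^{(n)}),\ \mathcal N(0,\Omega)\big)\to0$$
*in probability.*

Now put $A_p(z)=M_p(z,\gamma_0)'\Sigma_p^{-1}(z,\gamma_0)$ and $V_0=E[A_0(Z)M_0(Z,\gamma_0)]$, so that $V_0^{-1}$ is the Chamberlain bound. The efficient influence function and the efficient centering are
$$\tilde\chi_0(w,z)=-V_0^{-1}A_0(z)g(w,z,\gamma_0),\qquad \hat\gamma_n=\gamma_0+\frac1n\sum_{i=1}^n\tilde\chi_0(W_i,z_i).$$

**Theorem 2.** *Let $\Pi$ be the prior of Definition 1. For every distribution satisfying Assumption 1, every model satisfying Assumption 2, and almost every design,*
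$$d_{BL}\big(\Pi(\sqrt n(\gamma_n-\hat\gamma_n)\in\cdot\mid W^{(n)}),\ \mathcal N(0,V_0^{-1})\big)\to0$$
*in probability. The convergence is joint over any finite collection of such models, with limiting covariance that of the stacked influence functions.*

**Corollary 1.** *Under the same assumptions, let $c\ne0$ and $\alpha\in(0,1)$. The posterior $\alpha$-quantile of $c'\gamma_n$ equals*
$$c'\hat\gamma_n+\Phi^{-1}(\alpha)\sqrt{c'V_0^{-1}c/n}+o_P(n^{-1/2}),$$
*where $\Phi$ is the standard normal distribution function. Hence posterior medians are efficient, and equal-tailed credible intervals have asymptotically exact coverage, both conditionally on the design and unconditionally.*

### 3.3. Comments about the BvM

Two obstacles appear once the $n^{-1/4}$ rate is given up.

The first is that a draw $p$ can be far from $p_0$. The prior must then be nearly invariant along $A_pg$, a direction that moves with $p$ and differs across models. Closure under recalibration deals with this. Whatever the final layer $G_b$ achieves can also be achieved by one more letter, which costs $o(\sqrt n)$ in log prior mass. So the data can tilt the law of $b$ by a factor of at most $e^{o(\sqrt n)}$ (Lemma 6), and this is enough for the required invariance.

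The second is that the same observations select the instruments and evaluate the moments. Frequentists avoid the resulting bias by sample splitting. Here Proposition 1 and the averaging letter ensure that the competitive words are few and close together, whatever $p_0$ may be. The noise then has little room to choose among them (Lemma 5).

Theorem 1 also applies outside conditional moment models.

**Example 2.** Let $W_1\in\{0,1\}$ be a treatment and $W_2$ an outcome, with $\nu$ giving positive mass to both treatment values. Write $e_p(z)=E_p[W_1\mid z]$ and $\mu_p(z)=E_p[W_2\mid W_1=1,z]$. Then
$$\mu_p-\mu_0=\int\frac{w_1(w_2-\mu_p)}{e_0}(p-p_0)\,d\nu=\int\frac{w_1(w_2-\mu_0)}{e_p}(p-p_0)\,d\nu .$$
The first fraction is admissible if $e_0$ is analytic, and the second is admissible if $\mu_0$ is analytic. In either case Theorem 1 gives a BvM for $n^{-1}\sum_i\mu_p(z_i)$, with the usual influence function $W_1(W_2-\mu_0)/e_0$. The researcher need not know which function is analytic, and the other is restricted only by Assumption 1.

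## 4. Necessity of a Smoothness Condition on the Moment Function

Let $W\in\{0,1\}$, let $Z$ be uniform on $\mathcal Z$, and let $P(W=1\mid Z)=\mu(Z)\in[1/4,3/4]$. For $a\in\{0,1\}$ and $\Gamma=[-1/10,1/10]$, consider the linear IV moment function
$$g_{\mu,a}(w,z,\gamma)=w-\mu(z)-\gamma\{1+a(w-\mu(z))\}.$$
If $\mu$ is continuous, Parts 1–3 of Assumption 2 hold with $\gamma_0=0$. Let $\gamma_{n,a}$ be a measurable choice of fixed point of Walker's iteration for this model. A fixed point exists because the iteration maps $\Gamma$ continuously into itself.

**Theorem 3.** *Let $0<s<d_z/2$. Take any sequence of priors on conditional distributions, possibly depending on $n$ and on $z_1,\dots,z_n$. There are $\mu\in C^s(\mathcal Z)$ and $a\in\{0,1\}$ such that $\sqrt n\,\gamma_{n,a}$ is not bounded in probability under the joint law of the data and a posterior draw.*

The proof shows that root-$n$ inference in both models forces the posterior to learn $\mu$ at rate $n^{-1/4}$. So a rate condition like Walker's is unavoidable when moment functions may be as rough as the density.

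## 5. Conclusion and Extensions

One posterior for the conditional density can be efficient for all regular analytic conditional moment models, even when the nuisance functions are learned at an arbitrarily slow polynomial rate.

Several questions remain. The exact smoothness that $g$ must have lies between the bounds of Theorems 2 and 3. We do not know whether Assumption 1.3 can be removed entirely. Unbounded supports, nonsmooth moments such as quantile restrictions, and computationally tractable priors with the same property are also not covered here.

## Appendix A. Properties of the Prior

Positive constants $c,C$ may change from line to line. They may depend on the prior, the true distribution, the design sequence and the function $u$ or $g$ at hand, but never on $n$, $\omega$ or $b$. Write $\mathrm{KL}(f_0,f)=\int f_0\log(f_0/f)\,d\nu$.

### A.1. Proof of Proposition 1

**Step 1.** A word $\omega$ has at most $|\omega|$ prefixes, and $Ee^{\xi_v/2}=2$. Hence
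$$\Pr\Big(\sum_{v\preceq\omega}\xi_v>4|\omega|\Big)\le2^{|\omega|}e^{-2|\omega|}\le e^{-|\omega|}.$$
By (1) and the Borel–Cantelli lemma, $\operatorname{pen}(\omega)\ge|\omega|^2$ for all but finitely many words. This proves Part 1.

**Step 2.** Consider finitely many variables $a_j+\xi_j$, with fixed $a_j$ and independent standard exponential $\xi_j$. Let $N$ count those within $x$ of their maximum. We claim that
$$\Pr(N>m)\le(1-e^{-x})^m. \tag{2}$$
We may assume that there are more than $m$ variables. Condition on the set of indices of the $m$ largest and on the values of all the others, whose maximum we call $y$. The $m$ largest are then independent, each conditioned to exceed $y$. The event $N>m$ requires all of them to be at most $y+x$. By memorylessness, each is so with probability at most $1-e^{-x}$.

**Step 3.** Let $n$ be large and $k\le\sqrt n$. By (1) there are at most $2e^k$ words of length $k$, and $|\log q_\omega|\le B+1$. Given $P$, draw $n^3$ independent points from it. By Hoeffding's inequality and a union bound, with positive probability their empirical measure $P'$ satisfies
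$$\Big|\int\log q_\omega\,d(P-P')\Big|\le1/n\quad\text{for all }|\omega|=k.$$
Rounding the points by $[\cdot]_k$ does not change these integrals. So $P'$ can be chosen from a fixed family of at most $(2^k+1)^{dn^3}\le e^{n^4}$ measures. (This is Maurey's sampling argument.)

Fix a member $P'$ of this family, and condition on all $\xi_v$ with $|v|<k$. The scores of words of length $k$ then have the form $a_\omega+k\xi_\omega$. By (2), the probability that more than $n^5e^x$ of them lie within $kx$ of the maximum is at most $e^{1-n^5}$.

Take a union bound over $P'$, over $k\le\sqrt n$ and over integers $1\le x\le k$. The result is summable in $n$. So almost surely, for all large $n$, all these counts are at most $n^5e^x$. For $x>k$ this bound is trivial.

Finally, a word within $t$ of the maximum under $P$ is within $t+2$ of it under $P'$. Taking $x=\lceil(t+2)/k\rceil\le t/k+3$ proves Part 2. ∎

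### A.2. The Dictionary and the Projection

**Lemma 1.**

1. *$\log N_r\le Cr^{d_w/(d_w+1)}$. In particular, $N_r=n^{o(1)}$ when $r^\theta=O(\log n)$.*
2. *The update letter $F$ of order $j$ with coefficients $[b_{rl}]_j$ satisfies $\|F-G_b\|_\infty\le C2^{-j}$.*
3. *If $f_0\in\mathcal C_B$ and $f$ is a density with bounded logarithm, then $\mathrm{KL}(f_0,\mathsf Pf)\le\mathrm{KL}(f_0,f)$.*

*Proof.* For Part 1, count the spanning monomials with a generating function. For $0<t\le1$,
$$N_re^{-tr}\le(1-e^{-t})^{-d}\prod_{a\in\mathbb N_0^{d_w}\setminus\{0\}}(1-e^{-t|a|})^{-1}.$$
The logarithm of the product is $\sum_{k\ge1}k^{-1}\{(1-e^{-tk})^{-d_w}-1\}\le Ct^{-d_w}$. Take $t=r^{-1/(d_w+1)}$.

For Part 2, dropping the levels with $r^\theta>j$ costs at most $e^{-j}$, and rounding the coefficients costs at most $2^{-j}$. Markov's inequality states that a polynomial $\pi$ of degree $r$ on $[0,1]$ has $\|\pi'\|_\infty\le2r^2\|\pi\|_\infty$. So rounding $(w,z)$ costs at most $\sum_r\sigma_rN_r\,2dr^2\,2^{-j}\le C2^{-j}$.

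For Part 3, write $\bar f=\mathsf Pf$ and $\log(\bar f/f)=\log c+\zeta$, with $c$ as in the definition of $\mathsf P$. Where $\zeta>0$ we have $\bar f=e^{-B}\le f_0$, and where $\zeta<0$ we have $\bar f=e^B\ge f_0$. Hence
$$\int f_0\log(\bar f/f)\,d\nu=\mathrm{KL}(\bar f,f)+\int(f_0-\bar f)\zeta\,d\nu\ge0 .\qquad∎$$

### A.3. Moving the Final Layer

Let $\mathcal A$ be the space of functions $F=\sum_{r\ge0}F_r$ on $\mathcal X_B$ with $F_r\in\mathcal P_r$ and $\sum_re^{r^\theta}\|F_r\|_\infty<\infty$. Its norm is the infimum of this sum over all representations. It is complete, being a quotient of a weighted $\ell^1$ sum. Since $(r+r')^\theta\le r^\theta+r'^\theta$, it is a Banach algebra. The operator $\mathcal I$ is a contraction on it.

Put $J_b=1+G_b-\mathcal IG_b$. For a scalar admissible $u$, put
$$u_b(w,z,f)=u\big(w,z,fJ_b(\cdot,z,f)\big).$$
For a finitely supported array $h$, let $\partial_h=\sum h_{rl}\,\partial/\partial b_{rl}$ and $G_h=\sum\sigma_rh_{rl}\phi_{rl}$.

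**Lemma 2.** *Every admissible $u$ has the following properties.*

1. *$u$ is bounded, and $|u(w,z,f)-u(w,z,f')|\le C\|f-f'\|_{L^1(\nu)}$.*
2. *The map $b\mapsto u_b$ is continuous from the product topology into $\mathcal A$. Hence $\sup_b\|u_b\|_{\mathcal A}<\infty$.*
3. *In the supremum norm, $u_b$ is continuously differentiable in any finite set of coordinates of $b$, and $\|\partial_hu_b\|_\infty\le C\|G_h\|_\infty$.*

*Proof.* An analytic function can be approximated uniformly by polynomials of degree $r$ with error $O(e^{-cr})$ (see Trefethen, 2017). It therefore belongs to $\mathcal A$.

Next we show that $1/F\in\mathcal A$ whenever $F\in\mathcal A$ and $\inf|F|>0$. This is the classical argument for subexponential weights. Put $S=1-F^2/\|F\|_\infty^2$, so that $\|S\|_\infty\le1-3\delta$ for some $\delta>0$. Split $S=S_0+S_1$ with $S_0$ in some $\mathcal P_{r_0}$ and $\|S_1\|_{\mathcal A}\le\delta$. Then $\|S_0^i\|_{\mathcal A}\le e^{(ir_0)^\theta}(1-2\delta)^i$, and the binomial theorem gives
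$$\|S^k\|_{\mathcal A}\le e^{(kr_0)^\theta}(1-\delta)^k .$$
This is summable because $\theta<1$. So $1/F=F\|F\|_\infty^{-2}\sum_kS^k$ lies in $\mathcal A$.

The series defining $G_b$ converges in $\mathcal A$ uniformly in $b$, so $b\mapsto J_b$ is continuous into $\mathcal A$. Also $\partial_hJ_b=G_h-\mathcal IG_h$. All three claims now follow by induction on the construction of $u$. The induction uses the identity $(\mathcal Iu)_b=\mathcal I(J_bu_b)$, the product and quotient rules, and the continuity of inversion in a Banach algebra. ∎

Let $\tilde u_b=u_b-\mathcal I(J_bu_b)$. At $f=\mathsf Pq_{\omega,z}$, this is $u(\cdot,z,p_z)$ centered under $p_z$, where $p=p_{\omega,b}$. The next lemma finds a direction in which the score is essentially $\tilde u_b$.

**Lemma 3.** *For each $n$ there is a vector field $h(b)$, supported on a fixed set of $n^{o(1)}$ coordinates and continuously differentiable in them, such that uniformly in $b$,*
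$$\|G_h\|_\infty\le C,\qquad \|\partial_hJ_b-J_b\tilde u_b\|_\infty\le\frac Cn,\qquad \sum_{r,l}\Big(|h_{rl}|+\Big|\frac{\partial h_{rl}}{\partial b_{rl}}\Big|\Big)\le n^{o(1)} .$$

*Proof.* Extend each $\lambda_{rl}$ to all bounded functions on $\mathcal X_B$, keeping norm one. Then $\mathsf S_rF=\sum_l\lambda_{rl}(F)\phi_{rl}$ is a projection onto $\mathcal P_r$ of norm at most $N_r$. Set $\mathsf S_0=0$.

The function $Y_b=J_b\tilde u_b$ satisfies $\mathcal IY_b=0$, and it is bounded in $\mathcal A$ by Lemma 2. Hence for $r\ge1$,
$$\|Y_b-\mathsf S_{r-1}Y_b\|_\infty\le CN_re^{-r^\theta}.$$
Let $r_n=\lceil(2\log n)^{1/\theta}\rceil$. Define $h_{rl}=\sigma_r^{-1}\lambda_{rl}(Y_b-\mathsf S_{r-1}Y_b)$ for $r\le r_n$, and $h_{rl}=0$ otherwise. The sum defining $G_h$ telescopes:
$$G_h=\sum_{r\le r_n}(\mathsf S_rY_b-\mathsf S_{r-1}Y_b)=\mathsf S_{r_n}Y_b=Y_b+O(1/n).$$
This gives the first two bounds. Moreover $|h_{rl}|\le Cr^2N_r^2$. By Lemma 2.3, $\|\partial Y_b/\partial b_{rl}\|_\infty\le C\sigma_r$, so $|\partial h_{rl}/\partial b_{rl}|\le CN_r$. Lemma 1.1 gives the last bound. ∎

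## Appendix B. Proofs of Theorems and Corollary

### B.1. Proof of Theorem 1

We may assume that $s\le1$. Set $\kappa=s/(10d)$ and $K=\lceil n^{1/2-\kappa}\rceil$. Let $L$ be the length of an update letter of order $j_n=\lceil\log_2n\rceil$. By Lemma 1.1, $\log n\le L=n^{o(1)}$. We take $n$ large enough that $L\le K$ and $2K\le\sqrt n$. The fact used repeatedly is that
$$K\,n^{o(1)}=o(\sqrt n). \tag{3}$$

Define
$$\mathrm{KL}_n(\omega)=\sum_i\mathrm{KL}(p_{0,z_i},q_{\omega,z_i}),\qquad R(\omega)=\mathrm{KL}_n(\omega)+\operatorname{pen}(\omega).$$
By Proposition 1.1, $R$ has a minimizer $\omega^*$. Put
$$\Delta(\omega)=R(\omega)-R(\omega^*),\qquad \rho^2(\omega,\omega')=\sum_i\|q_{\omega,z_i}-q_{\omega',z_i}\|^2_{L^2(\nu)} .$$
Given the design, all these objects are nonrandom.

**Lemma 4.** *For almost every design, $R(\omega^*)=o(K^2)$, and so $|\omega^*|\le K$ for large $n$. Moreover, for all words,*
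$$\rho^2(\omega,\omega')\le C\{\Delta(\omega)+\Delta(\omega')+|\omega|^2+|\omega'|^2\}. \tag{4}$$

*Proof.* After truncation and rounding, the $H_j$ of Assumption 1.3 are histogram letters of order $j$, with length $O(j2^{jd})$. Let $\tau_j(z)=\int(\log p_0-H_j)^2d\nu$. The function $\sum_j2^{js}\tau_j(Z)$ is integrable. So by the strong law, $\sum_{i\le n}\tau_j(z_i)\le Cn2^{-js}$ for all $j$ and $n$.

Put $\zeta=H_j-\log p_0$. Lemma 1.3 gives
$$\mathrm{KL}(p_{0,z},q_{H_j,z})\le\log\int e^\zeta p_{0,z}\,d\nu-\int\zeta p_{0,z}\,d\nu\le\int(e^\zeta-1-\zeta)p_{0,z}\,d\nu\le C\tau_j(z).$$
Therefore $-C_0\le R(\omega^*)\le C(n2^{-js}+j^22^{2jd})$. The choice $2^j\asymp n^{1/(4d)}$ makes this $o(K^2)$. The bound on $|\omega^*|$ follows from Proposition 1.1.

For (4), use the identity
$$\log\frac{x+y}2=\frac{\log x+\log y}2+\log\cosh\frac{\log x-\log y}2 .$$
Since all log densities are uniformly bounded, it gives
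$$\mathrm{KL}_n(\omega\omega'*)\le\tfrac12\mathrm{KL}_n(\omega)+\tfrac12\mathrm{KL}_n(\omega')-c\rho^2(\omega,\omega').$$
The left side is at least $R(\omega^*)-5(|\omega|+|\omega'|+2)^2$. Also $\mathrm{KL}_n(\omega)\le R(\omega^*)+\Delta(\omega)+C_0$, and likewise for $\omega'$. These inequalities yield (4). ∎

The next lemma takes the place of sample splitting.

**Lemma 5.** *Let $\psi_\omega(w,z)$ be uniformly bounded functions with $\sum_i\int(\psi_\omega-\psi_{\omega'})^2(w,z_i)\,d\nu\le C\rho^2(\omega,\omega')$. Put $X_\omega=\sum_i\{\psi_\omega(W_i,z_i)-E\psi_\omega(W_i,z_i)\}$. With probability tending to one,*
$$|X_\omega-X_{\omega^*}|\le\tfrac12\Delta(\omega)+CK\log n\qquad\text{for all }|\omega|\le2K .$$

*Proof.* These words have $\Delta(\omega)\le Cn$. So it suffices to consider $O(\log n)$ levels $t=2^mK\log n$, $m\ge0$. For $k\le2K$, let
$$\mathcal S(k,t)=\{\omega:|\omega|=k,\ \Delta(\omega)\le t\}.$$
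If this set is nonempty, let $\omega_k$ minimize $\Delta$ on it. Apply Proposition 1.2 to $P=n^{-1}\sum_i(p_{0,z_i}\nu)\otimes\delta_{z_i}$, for which the score equals $-R(\omega)$ up to a constant. Together with (1), this gives
$$x:=\log|\mathcal S(k,t)|+2\log n\le C\{\min(k,t/k)+\log n\}.$$

By (4), $X_\omega-X_{\omega_k}$ has variance at most $C(k^2+t)$ for $\omega\in\mathcal S(k,t)$. Apply Bernstein's inequality and a union bound. Outside an event of probability $2n^{-2}$,
$$\max_{\omega\in\mathcal S(k,t)}|X_\omega-X_{\omega_k}|\le C\big\{\sqrt{(k^2+t)x}+x\big\}\le C\sqrt{Kt}.$$
The last step uses $(k^2+t)\min(k,t/k)\le2kt$, together with $t\ge K\log n$ and $K\ge\log n$.

Similarly, $X_{\omega_k}-X_{\omega^*}$ has variance at most $C(K^2+t)$. Outside an event of probability $2n^{-2}$, its absolute value is at most
$$C\big\{\sqrt{(K^2+t)\log n}+\log n\big\}\le C\sqrt{Kt}.$$

There are at most $n$ pairs $(k,t)$, so these bounds hold simultaneously with probability at least $1-4/n$. For a given $\omega$, take the least level $t\ge\Delta(\omega)$. Then $t\le2\Delta(\omega)+K\log n$, and $C\sqrt{Kt}\le t/4+C^2K$. ∎

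For a pair $(\omega,b)$, let $\omega^+=\omega F_b$, where $F_b$ is the update letter of order $j_n$ obtained by rounding $b$. By Lemma 1.2 and the definition of the penalty, whenever $|\omega|\le K$,
$$\|\log p_{\omega,b}-\log q_{\omega^+}\|_\infty\le C/n,\qquad \operatorname{pen}(\omega^+)\le\operatorname{pen}(\omega)+15KL. \tag{5}$$
Let $\Pi_n$ be the posterior of $(\omega,b)$ conditioned on $|\omega|\le K$, and let $E_n$ be its expectation.

**Lemma 6.** *$\Pi(|\omega|>K\mid W^{(n)})\to0$ in probability. With probability tending to one,*
$$E_n\Delta(\omega^+)\le CKL,\qquad \sup_{r,l}E_n|\beta'(b_{rl})|\le CKL\log^2n,\qquad E_n\eta(p)^2=o(K^2/n).$$

*Proof.* Apply Lemma 5 with $\psi_\omega=\log(q_\omega/p_0)$, and work on the resulting event. Let $\Lambda(p)=\prod_i(p/p_0)(W_i\mid z_i)$, so that $\log\Lambda(q_\omega)=X_\omega-\mathrm{KL}_n(\omega)$. Put $a_n=X_{\omega^*}-R(\omega^*)$. By (5), for $|\omega|\le K$ and all $b$,
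$$e^{-\operatorname{pen}(\omega)}\Lambda(p_{\omega,b})\le\exp\{a_n-\tfrac12\Delta(\omega^+)+CKL\}. \tag{6}$$

For a lower bound, take $\omega=\omega^*$ and those $b$ for which $F_b$ has all coefficients zero. Each coefficient rounds to zero with prior probability at least $c2^{-j_n}$, so this set of $b$ has prior probability at least $e^{-CL}$. On it, $q_{\omega^+,z}=\mathsf Pq_{\omega^*,z}$. Lemma 1.3 then gives $\mathrm{KL}_n(\omega^+)\le\mathrm{KL}_n(\omega^*)$, and so $\Delta(\omega^+)\le15KL$. By Lemma 5 and (5),
$$\sum_{|\omega|\le K}e^{-\operatorname{pen}(\omega)}\int\Lambda(p_{\omega,b})\,\Pi(db)\ge\exp\{a_n-CKL\}. \tag{7}$$

We have $X_{\omega^*}=O_P(\sqrt n)=o_P(K^2)$, so the right side of (7) is $\exp\{o_P(K^2)\}$. The corresponding sum over $|\omega|>K$ has expectation at most $\sum_{k>K}2e^{k-k^2+C_0}\le Ce^{-K^2/2}$. Markov's inequality proves the first claim.

By (6) and (7), the density of $\Pi_n$ relative to counting measure times the prior of $b$ is at most $\exp\{CKL-\Delta(\omega^+)/2\}$. There are at most $2e^K$ words with $|\omega|\le K$, and $e^{\beta(b_{rl})}$ has finite prior mean. Hence
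$$E_ne^{\Delta(\omega^+)/2}\le e^{CKL},\qquad E_ne^{\beta(b_{rl})}\le e^{CKL}.$$

The first inequality and Jensen's inequality bound $E_n\Delta(\omega^+)$. The second gives $\Pi_n(\beta(b_{rl})>x)\le e^{CKL-x}$. Since $|\beta'|\le2\beta\log^2\beta$, integrating this tail bounds $E_n|\beta'(b_{rl})|$.

Finally, Pinsker's inequality and (5) give $n\eta(p)^2\le C\{R(\omega^*)+\Delta(\omega^+)+C_0+1\}$. The $\Pi_n$-mean of the right side is $o(K^2)$. ∎

**Proof of Theorem 1.** The contraction claim follows from Lemma 6 and Markov's inequality. By Lemma 6 it is enough to prove the normal limit under $\Pi_n$. First let $u$ be scalar.

**Step 1.** We show that
$$E_n|\mathbb G_n(p)-\mathbb G_n(p_0)|=o_P(1). \tag{8}$$
By Lemma 2.1, Lemma 5 applies to $\psi_\omega(w,z)=u(w,z,q_{\omega,z})$. Combined with (5), it gives, with probability tending to one,
$$|\mathbb G_n(p_{\omega,b})-\mathbb G_n(q_{\omega^*})|\le n^{-1/2}\{\Delta(\omega^+)/2+CK\log n\}$$
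for all $|\omega|\le K$ and all $b$. The $\Pi_n$-mean of the right side vanishes by Lemma 6 and (3).

The word $\omega^*$ is nonrandom. So $\mathbb G_n(q_{\omega^*})-\mathbb G_n(p_0)$ has mean zero and variance at most $C\eta(q_{\omega^*})^2\le C\,\mathrm{KL}_n(\omega^*)/n\to0$. This proves (8).

**Step 2.** Let $h$ be the vector field of Lemma 3. For $p=p_{\omega,b}$, uniformly in $(w,z)$,
$$\partial_h\log p(w\mid z)=u(w,z,p_z)-\int u(v,z,p_z)p_z(v)\,d\nu+O(1/n).$$
Summing over the observations gives
$$n^{-1/2}\partial_h\log\Lambda(p)=-T_n(p)+\mathbb G_n(p)-\mathbb G_n(p_0)+O(n^{-1/2}). \tag{9}$$

Next differentiate $T_n$. Since $\partial_hu_b$ is bounded, the derivative falling on $u$ contributes $O(\eta(p))$ to $n^{-1/2}\partial_hT_n$. The derivative falling on $p-p_0$ contributes
$$\frac1n\sum_i\operatorname{Var}_{p_{z_i}}u(\cdot,z_i,p_{z_i})+O(1/n).$$
By Lemma 2.1 and the strong law for the design, uniformly in $(\omega,b)$,
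$$n^{-1/2}\partial_hT_n=\Omega+O(\eta(p))+o(1). \tag{10}$$

**Step 3.** Fix $\omega$ and the coordinates of $b$ outside the support of $h$. In the remaining finitely many coordinates, the density of $\Pi_n$ is proportional to $\Lambda(p_{\omega,b})\prod e^{-\beta(b_{rl})}$. This vanishes on the boundary of the cube. Integration by parts therefore gives, for real $t$,
$$E_n\Big[e^{\mathrm itT_n}\Big\{\mathrm it\,\partial_hT_n+\partial_h\log\Lambda+\sum_{r,l}\Big(\frac{\partial h_{rl}}{\partial b_{rl}}-h_{rl}\beta'(b_{rl})\Big)\Big\}\Big]=0 .$$
By Lemmas 3 and 6, the last sum has mean absolute value at most $Kn^{o(1)}=o(\sqrt n)$, with probability tending to one.

Divide by $\sqrt n$, and insert (8)–(10) and the bound on $E_n\eta(p)^2$. The characteristic function $\varphi_n(t)=E_ne^{\mathrm itT_n}$ then satisfies
$$\varphi_n'(t)=-t\,\Omega\,\varphi_n(t)+o_P(1),$$
uniformly on bounded intervals. Since $\varphi_n(0)=1$, it follows that $\varphi_n(t)\to e^{-\Omega t^2/2}$ in probability. The argument allows $\Omega=0$.

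For vector $u$, apply this to each linear combination of its entries. The posterior characteristic function converges pointwise in probability to that of $\mathcal N(0,\Omega)$. Lévy's continuity theorem, applied along almost surely convergent subsequences, completes the proof. ∎

### B.2. Proof of Theorem 2

In this proof $o_P$ and $O_P$ refer to the joint law of $W^{(n)}$ and a posterior draw $p$, given the design. Adding an $o_P(1)$ term changes a posterior law by a vanishing amount in $d_{BL}$.

Any $f\in\mathcal C_{B+1}$ is within a constant factor of $p_{0,z}$. So the eigenvalues of $\int gg'f\,d\nu$ are uniformly bounded above and away from zero. By Cramer's rule and Assumption 2.4, the following functions are admissible, with $g$ and its derivative evaluated at $\gamma_0$:
$$u^{(1)}=(\mathcal Ig)'g,\qquad u^{(2)}=(\mathcal I\partial_\gamma g)'\{\mathcal I(gg')\}^{-1}g .$$

**Step 1.** Let $\epsilon=\|m_p(\cdot,\gamma_0)\|_n$. For almost every design, $m_0(z_i,\gamma_0)=0$ for all $i$. For $u^{(1)}$ we therefore have $T_n=\sqrt n\,\epsilon^2$ and $\Omega=0$. Theorem 1 gives
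$$\epsilon^2=o_P(n^{-1/2}). \tag{11}$$
For $u^{(2)}$ we have $\Omega=V_0$, and
$$T_n=\frac1{\sqrt n}\sum_iA_p(z_i)m_p(z_i,\gamma_0)-\frac1{\sqrt n}\sum_iA_0(z_i)g(W_i,z_i,\gamma_0). \tag{12}$$

**Step 2.** Let $\gamma$ minimize $Q_n(\cdot,\bar\gamma,p)$ for some $\bar\gamma\in\Gamma$. Comparison with $\gamma_0$ gives $\|m_p(\cdot,\gamma)\|_n\le C\epsilon$. Hence
$$\|m_0(\cdot,\gamma)\|_n\le C\{\epsilon+\eta(p)\}=o_P(1).$$
The uniform strong law applies to $|m_0(Z,\gamma)|^2$, which is bounded and is continuous in $\gamma$ on the compact set $\Gamma$. With Assumption 2.1 it gives $\gamma-\gamma_0=o_P(1)$.

Now expand, uniformly in $z$:
$$m_p(z,\gamma)=m_p(z,\gamma_0)+M_p(z,\gamma_0)(\gamma-\gamma_0)+O(|\gamma-\gamma_0|^2). \tag{13}$$
Since $\eta(p)=o_P(1)$, the matrix $n^{-1}\sum_iM_p(z_i,\gamma_0)'M_p(z_i,\gamma_0)$ converges to a positive definite limit. So $|\gamma-\gamma_0|\le C\epsilon$ with probability tending to one. This applies to both $\gamma_n$ and the point $\tilde\gamma$ in its definition.

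**Step 3.** With probability tending to one, $\gamma_n$ is interior, and
$$\sum_iM_p(z_i,\gamma_n)'\Sigma_p^{-1}(z_i,\tilde\gamma)m_p(z_i,\gamma_n)=0 .$$
By Step 2, $M_p(z,\gamma_n)'\Sigma_p^{-1}(z,\tilde\gamma)=A_p(z)+O(\epsilon)$ uniformly in $z$, and $\|m_p(\cdot,\gamma_n)\|_n\le C\epsilon$. With (13), this yields
$$\frac1n\sum_iA_p(z_i)m_p(z_i,\gamma_0)+\Big\{\frac1n\sum_iA_p(z_i)M_p(z_i,\gamma_0)\Big\}(\gamma_n-\gamma_0)=O(\epsilon^2).$$
The matrix in braces is $V_0+o_P(1)$, and the first term is $O_P(n^{-1/2})$ by (12). Using (11) and (12),
$$\sqrt n(\gamma_n-\hat\gamma_n)=-V_0^{-1}T_n+o_P(1).$$
Theorem 1 gives the limit. For several models, apply it to the stacked functions $u^{(2)}$. ∎

### B.3. Proof of Corollary 1

The limit law of $\sqrt n\,c'(\gamma_n-\hat\gamma_n)$ has a continuous, strictly increasing distribution function. So the posterior quantiles converge in probability to its quantiles. The function $\tilde\chi_0$ is bounded, and Lindeberg's theorem gives $\sqrt n(\hat\gamma_n-\gamma_0)\Rightarrow\mathcal N(0,V_0^{-1})$ for almost every design. This proves conditional coverage. Bounded convergence gives unconditional coverage. ∎

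### B.4. Proof of Theorem 3

**Step 1.** Let $\hat\mu(z)$ be the probability of $W=1$ under a posterior draw $p$. Put $\delta_i=\hat\mu(z_i)-\mu(z_i)$. In model $a$,
$$m_p(z_i,\gamma)=\delta_i-\gamma(1+a\delta_i).$$
The number $v_i=\Sigma_p(z_i,0)$ lies in $[1/16,9/16]$ and does not depend on $a$. Since $|g_{\mu,a}|\ge3/40$, we also have $\Sigma_p^{-1}(z_i,\gamma)=v_i^{-1}+O(|\gamma|)$ uniformly. At an interior fixed point, the first-order condition therefore gives
$$\Big|\frac1n\sum_i\frac{\delta_i(1+a\delta_i)}{v_i}\Big|\le C|\gamma_{n,a}|.$$
At a boundary point the same bound is trivial. Subtracting the cases $a=0$ and $a=1$,
$$\|\hat\mu-\mu\|_n^2\le C(|\gamma_{n,0}|+|\gamma_{n,1}|).$$
So if the theorem failed, then $\|\hat\mu-\mu\|_n^2=O_P(n^{-1/2})$ for every $\mu\in C^s$ with values in $[1/4,3/4]$.

**Step 2.** We rule this out with a multiscale form of Assouad's argument. Fix $s<s'<d_z/2$. Let $\psi$ be a nonzero smooth function with values in $[0,1]$ and support inside the open unit cube. Put $\psi_{jk}(z)=\psi(2^jz-k)$ for $k\in\{0,\dots,2^j-1\}^{d_z}$. Let $\alpha_j=c2^{-js'}$, with $c$ so small that $\sum_j\alpha_j\le1/4$. With independent uniform signs $\varepsilon_{jk}$, define
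$$\mu=\tfrac12+\sum_{j\ge1}\alpha_j\sum_k\varepsilon_{jk}\psi_{jk}.$$
Every such $\mu$ lies in $C^s$ and takes values in $[1/4,3/4]$.

Take $n=\lceil2^{jd_z}\alpha_j^{-2}\rceil$, and let $\mu_{-j}$ be $\mu$ with level $j$ removed. Estimate $\varepsilon_{jk}$ by the sign of $\sum_i(\hat\mu-\mu_{-j})(z_i)\psi_{jk}(z_i)$.

Flipping one sign at level $j$ changes the law of the sample by a Kullback–Leibler divergence of at most $Cn\alpha_j^22^{-jd_z}\le C$. The two error probabilities of any test sum to at least $e^{-\mathrm{KL}}/2$ (Tsybakov, 2009, Lemma 2.6). So each sign is estimated wrongly with probability at least some $c_1>0$. It follows that, with probability at least $c_1/2$, a fraction at least $c_1/2$ of the signs are wrong.

If sign $k$ is wrong, the Cauchy–Schwarz inequality shows that the sum of $\delta_i^2$ over design points in cube $k$ is at least $\alpha_j^2\sum_i\psi_{jk}^2(z_i)$. By Bernstein's inequality and a union bound, $\min_k\sum_i\psi_{jk}^2(z_i)\ge cn2^{-jd_z}$ with probability tending to one. Hence, for all large $j$,
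$$\|\hat\mu-\mu\|_n^2\ge c\,n^{-2s'/(2s'+d_z)}$$
with probability at least $c_1/3$, averaged over $\mu$.

Since $2s'/(2s'+d_z)<1/2$, the conclusion of Step 1 would make this probability tend to zero for each $\mu$. By bounded convergence its average would also tend to zero, which is a contradiction. ∎
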